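# A SHORT PROOF OF THE CONSISTENCY OF THE PENALIZED MLE FOR NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

Running Title: Short Proof of Consistency in Normal Mixtures

Chen, Tan and Zhang showed that a suitable penalty on the component variances gives a strongly consistent likelihood estimator for a univariate normal mixture with a known number of components. We give a short proof of their theorem, with no concentration inequality and no partition of the parameter space. The strong law for one U-statistic bounds what is lost by truncating the mixture density at a constant level, and Fatou's lemma does the rest. The argument is the same for every number of components, and it allows this number to exceed the true one. We keep their penalty conditions and state explicitly an $o(n)$ upper bound on the penalty, which their proof uses and without which the theorem is false.

*AMS 2000 subject classifications.* Primary 62F10; secondary 62F12.

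*Keywords and phrases.* Mixture of normal distributions, penalized maximum likelihood, strong consistency, truncation, U-statistic.

## 1. Introduction.

Normal mixtures with unequal variances are a standard model for heterogeneous data. Let $\phi$ be the standard normal density and put $f(x;\theta,\sigma)=\sigma^{-1}\phi((x-\theta)/\sigma)$. For a fixed $p$, the mixture density is
$$f(x;G)=\sum_{j=1}^p\pi_jf(x;\theta_j,\sigma_j),$$
where $G$ ranges over
$$\Gamma=\Big\{(\pi_j,\theta_j,\sigma_j)_{j=1}^p:\ \pi_j\ge0,\ \sum_{j=1}^p\pi_j=1,\ \theta_j\in\mathbb R,\ \sigma_j>0\Big\}.$$
We also write $G$ for the mixing distribution on $\mathbb R\times(0,\infty)$ with mass $\pi_j$ at $(\theta_j,\sigma_j)$. Throughout, $X_1,X_2,\ldots$ are independent with density $f(x;G_0)$ for some $G_0\in\Gamma$, and $E_0$ is the corresponding expectation.

When $p\ge2$, the log-likelihood $l_n(G)=\sum_{i=1}^n\log f(X_i;G)$ has no maximum, because one component can collapse onto an observation (Kiefer and Wolfowitz, 1956; Day, 1969). Redner (1981), Hathaway (1985) and Tanaka and Takemura (2006) obtain consistent estimators by restricting $\Gamma$. Another remedy, studied by Ciuperca, Ridolfi and Idier (2003), is to maximize
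$$pl_n(G)=l_n(G)+p_n(G),\tag{1}$$
where the penalty $p_n$ discourages small variances. A maximizer is called a penalized maximum likelihood estimator (PMLE).

Chen, Tan and Zhang (2005, Theorem 4; see also 2008) establish strong consistency for a broad class of penalties. They count the observations in short intervals by Bernstein's inequality and a grid of scales. They then split $\Gamma$ into $p+1$ regions, with thresholds chosen one after another. The first $p$ regions are excluded by likelihood bounds and finite coverings, and the theorem of Wald (1949) is applied to the last. Chen (2017) gives the simplest proof we know of. It has a more general concentration inequality and a more convenient auxiliary function, but follows the same plan. Tanaka (2009) treats weaker penalties and general location-scale kernels, again by partitioning $\Gamma$, and relies on the theorem of Tanaka and Takemura (2006).

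In this paper we replace that plan by a single inequality, valid on all of $\Gamma$. Truncating the density at a level $T\ge 1$ lowers the log-likelihood by at most $\sum_j\log^+(1/\sigma_j)+CnT^{-1/6}$, where $\log^+y=\max\{\log y,0\}$ and $C$ depends only on $p$ and the sample path. The penalty absorbs the first term, and the second is negligible for large $T$. The truncated log-density is bounded above, so Fatou's lemma applies however many components degenerate.

Several ingredients are borrowed. The idea of counting observations near a collapsing component is due to Chen, Tan and Zhang and to Tanaka and Takemura. Tanaka (2009, Lemma 4.1.3 of the arXiv version) uses the fact that a very short interval holds at most one observation. Our way of counting is a sample version of the energy method of potential theory (Mattila, 1995, Chapter 8). Compactifying the parameter space goes back to Wald and to Kiefer and Wolfowitz. Lember, Kangro and Kuljus (2025, Lemma 4.1) combine an almost sure representation of the empirical distribution with Fatou's lemma, as we do, in studying a different estimator. Our contribution is the truncation inequality and the resulting proof.

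Section 2 contains three lemmas, and Section 3 proves consistency. For completeness, Section 4 derives asymptotic normality by the usual argument, when the order is correctly specified and the penalty is smooth.

## 2. Technical Lemmas.

Put $M=\max\{\sup_xf(x;G_0),8\}$. We first bound the number of observations in an interval, for all lengths and positions at once. The reason for the bound is that many observations in a short interval produce many close pairs.

We use the strong law for U-statistics (Hoeffding, 1961; Serfling, 1980, Section 5.4): if $h$ is symmetric and $E_0|h(X_1,X_2)|<\infty$, then $\{n(n-1)\}^{-1}\sum_{i\ne k\le n}h(X_i,X_k)\to E_0h(X_1,X_2)$ almost surely.

**Lemma 1.** *Almost surely there is a finite $B$ such that, for all $n\ge1$ and $r>0$, every interval of length $r$ contains at most $1+Bnr^{1/6}$ of $X_1,\ldots,X_n$.*

**Proof.** Let $S_n=\sum_{i\ne k\le n}|X_i-X_k|^{-1/3}$. The density of $X_1-X_2$ is bounded by $M$, so the summands have finite mean. By the strong law, $B^2=\sup_nS_n/n^2$ is almost surely finite. If an interval of length $r$ contains $N\ge1$ of the first $n$ observations, then
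$$(N-1)^2r^{-1/3}\le N(N-1)r^{-1/3}\le S_n\le B^2n^2 .$$
Taking square roots gives the claim. □

**Remark.** The finiteness of $B$ is elementary even without Hoeffding's theorem. The summands of $S_n$ have finite variance and a common mean $\mu$, and those with disjoint indices are independent. Hence $\mathrm{Var}(S_n)=O(n^3)$, and Chebyshev's inequality gives $P\{S_n>(\mu+1)n^2\}=O(1/n)$. This is summable along $n=2^m$. By the Borel-Cantelli lemma and the monotonicity of $S_n$, almost surely $S_n\le4(\mu+1)n^2$ for all large $n$.

Since $e^{u^2/2}\ge(1+u^2)/2$, we have $\phi(u)\le1/(1+u^2)$. Therefore
$$f(x;\theta,\sigma)\le\frac{\sigma}{\sigma^2+(x-\theta)^2}\le\min\Big\{\frac1\sigma,\ \frac1{2|x-\theta|}\Big\}.\tag{2}$$
Write $a\wedge b=\min\{a,b\}$, and define the truncated log-likelihood
$$l_n^T(G)=\sum_{i=1}^n\log\{f(X_i;G)\wedge T\}.$$

**Lemma 2.** *On the event of Lemma 1, for all $n\ge1$, $T\ge1$ and $G\in\Gamma$,*
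$$l_n(G)\le l_n^T(G)+\sum_{j=1}^p\log^+(1/\sigma_j)+6pBnT^{-1/6}.\tag{3}$$

**Proof.** If $f(x;G)>t>0$, then $f(x;\theta_j,\sigma_j)>t$ for some $j$. By (2), this forces $t<1/\sigma_j$ and puts $x$ in the interval of length $1/t$ centered at $\theta_j$. With $I(\cdot)$ denoting the indicator function, Lemma 1 gives
$$\sum_{i=1}^nI(f(X_i;G)>t)\le\sum_{j=1}^pI(t<1/\sigma_j)+pBnt^{-1/6}.$$
Integrate both sides against $dt/t$ over $(T,\infty)$. The left side becomes $l_n(G)-l_n^T(G)$. The right side becomes $\sum_j\log^+\{1/(T\sigma_j)\}+6pBnT^{-1/6}$. Since $T\ge1$, (3) follows. □

The last lemma is the classical identifiability argument of Teicher (1963). Polynomial coefficients are needed only in Section 4.

**Lemma 3.** *Let $(\theta_j,\sigma_j)$ be finitely many distinct pairs, and let $q_j$ be polynomials. If $\sum_jq_j(x)f(x;\theta_j,\sigma_j)=0$ for all $x$, then every $q_j$ is zero.*

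**Proof.** Suppose not, and discard the terms with $q_j=0$. Among the remaining terms with the largest $\sigma_j$, let $k$ index the one with the largest $\theta_j$. For $j\ne k$, the ratio $f(x;\theta_j,\sigma_j)/f(x;\theta_k,\sigma_k)$ decays at least exponentially as $x\to\infty$. Dividing the identity by $f(x;\theta_k,\sigma_k)$ shows that $q_k(x)\to0$, which is impossible for a nonzero polynomial. □

## 3. Strong consistency of the PMLE.

### 3.1 Conditions on penalty functions.

The conditions of Chen, Tan and Zhang (2005) are the following, with the second half of C2 made explicit.

**C1.** $p_n(G)=\sum_{j=1}^p\tilde p_n(\sigma_j)$.

**C2.** $p_n(G_0)=o(n)$, and $b_n=\sup_{\sigma>0}\max\{\tilde p_n(\sigma),0\}=o(n)$.

**C3.** For all large $n$, $\tilde p_n(\sigma)\le4(\log n)^2\log\sigma$ whenever $\sigma\le8/(nM)$.

The requirement on $b_n$ is not listed in the 2005 manuscript. An upper bound on the penalty is nevertheless used there, when $\tilde p_n(\sigma)$ is dropped from the likelihood bounds for $\sigma>8/(nM)$. The requirement is stated in Condition C2 of Chen and Tan (2009).

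It cannot simply be omitted. Choose $s>0$ different from all the true scale parameters, and let
$$\tilde p_n(\sigma)=-4(\log n)^2\log^+(1/\sigma)+n^2I(\sigma=s).$$
All the other requirements hold. Yet a fixed $G^*$ whose scale parameters all equal $s$ has $pl_n(G^*)-pl_n(G_0)=pn^2+O(n)\to\infty$ almost surely. Thus estimators that beat $G_0$ need not converge to it.

Our proof needs only the following condition, in which $p_n$ may take the value $-\infty$ and need not be additive.

**C0.** For all large $n$, $p_n(G_0)$ is finite, and
$$a_n=\sup_{G\in\Gamma}\Big\{p_n(G)+\sum_{j=1}^p\log^+(1/\sigma_j)\Big\}-p_n(G_0)=o(n).$$

*Conditions C1-C3 imply C0.* Indeed, let $n$ be large. If $\sigma\le8/(nM)$, then $\sigma\le1$, and C3 gives $\tilde p_n(\sigma)+\log^+(1/\sigma)\le0$. For every other $\sigma$, this sum is at most $b_n+\log(nM/8)$. Hence
$$0\le a_n\le p\{b_n+\log(nM/8)\}-p_n(G_0)=o(n).$$

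The penalty may depend on the data, provided that the conditions hold almost surely.

### 3.2 Consistency for general $p$.

**Theorem 1.** *Suppose that $G_0\in\Gamma$ and that $p_n$ satisfies C0. Let $G_n=G_n(X_1,\ldots,X_n)\in\Gamma$ satisfy*
$$\liminf_{n\to\infty}n^{-1}\{pl_n(G_n)-pl_n(G_0)\}\ge0\quad\text{almost surely}.\tag{4}$$
*Then, almost surely, $G_n\to G_0$ weakly. If $G_0$ has exactly $p$ support points, then after relabeling the components, all the parameters of $G_n$ converge almost surely to those of $G_0$.*

**Proof.** The constant $K_0=E_0\log f(X;G_0)$ is finite, because $|\log f(x;G_0)|$ is bounded by a multiple of $1+x^2$. Let $F$ and $F_n$ be the true and empirical distribution functions. Fix a sample path on which (3), (4) and C0 hold, $n^{-1}l_n(G_0)\to K_0$, and $F_n\to F$ uniformly. Almost every path qualifies, and the rest of the argument is deterministic.

*Step 1. Truncation.* By (3) and the definition of $a_n$,
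$$pl_n(G_n)-pl_n(G_0)\le l_n^T(G_n)-l_n(G_0)+a_n+6pBnT^{-1/6}.$$
Hence, for every $T\ge1$,
$$\liminf_{n\to\infty}n^{-1}l_n^T(G_n)\ge K_0-6pBT^{-1/6}.\tag{5}$$

*Step 2. Passage to the limit.* Any subsequence has a further subsequence along which the parameters of $G_n$ converge:
$$(\pi_{nj},\theta_{nj},\sigma_{nj})\to(\pi_j,\theta_j,\sigma_j)\in[0,1]\times[-\infty,\infty]\times[0,\infty],\qquad j=1,\ldots,p.$$
From now on we take limits along it. Let $J$ be the set of $j$ with $|\theta_j|<\infty$ and $0<\sigma_j<\infty$, and put
$$g(x)=\sum_{j\in J}\pi_jf(x;\theta_j,\sigma_j).$$
If $x_n\to x\in\mathbb R\setminus\{\theta_1,\ldots,\theta_p\}$, then
$$f(x_n;G_n)\to g(x).\tag{6}$$
This is because the terms with $j\in J$ converge by continuity, and the other terms tend to zero by (2).

Let $Q=F^{-1}$. For $0<u<1$, let $Q_n(u)$ be the $\lceil nu\rceil$th smallest of $X_1,\ldots,X_n$. Since $F$ is continuous and strictly increasing, $Q_n(u)\to Q(u)$ for every $u$. By (6), $f(Q_n(u);G_n)\to g(Q(u))$ for all but at most $p$ values of $u$. Now
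$$n^{-1}l_n^T(G_n)=\int_0^1\log\{f(Q_n(u);G_n)\wedge T\}\,du,$$
and the integrand is at most $\log T$. With $\log0=-\infty$, Fatou's lemma gives
$$\limsup n^{-1}l_n^T(G_n)\le\int_0^1\log\{g(Q(u))\wedge T\}\,du\le E_0\log g(X).$$
The last expectation is well defined because $g$ is bounded. Combining this with (5) and letting $T\to\infty$, we obtain
$$E_0\log g(X)\ge K_0.\tag{7}$$

*Step 3. Identification of the limit.* Let $Y=g(X)/f(X;G_0)$. Then $E_0Y=\sum_{j\in J}\pi_j\le1$, and $E_0\log Y\ge0$ by (7). The nonnegative variable $Y-1-\log Y$ therefore has mean zero, so $Y=1$ almost surely. It follows that $\sum_{j\in J}\pi_j=1$ and, by continuity, that $g=f(\cdot\,;G_0)$.

By Lemma 3, the masses $\pi_j$ at $(\theta_j,\sigma_j)$, $j\in J$, make up the distribution $G_0$. The remaining weights tend to zero, so $G_n\to G_0$ weakly along our subsequence. If $G_0$ has $p$ support points, then $J=\{1,\ldots,p\}$ and the limiting parameters are a relabeling of the true ones. The initial subsequence was arbitrary, so both conclusions hold for the whole sequence. □

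Because C1-C3 imply C0, the theorem of Chen, Tan and Zhang is a special case.

**Theorem 2.** *Suppose that $G_0$ has exactly $p$ support points and that $p_n$ satisfies C1-C3 of Section 3.1. If $G_n\in\Gamma$ and $pl_n(G_n)-pl_n(G_0)>c>-\infty$ for all $n$, then $G_n\to G_0$ almost surely, up to relabeling. In particular, any sequence of PMLEs is strongly consistent.*

### 3.3 Further consequences.

Theorem 1 allows $G_0$ to have fewer than $p$ support points. It therefore also gives almost sure weak convergence when only an upper bound on the order is known, the case added in Chen, Tan and Zhang (2008).

It covers constrained estimation as well. Let $p_n(G)=0$ if $\min_j\sigma_j\ge c_n$, and $p_n(G)=-\infty$ otherwise. Then C0 holds whenever $c_n\to0$ and $\log c_n=o(n)$. For normal kernels, this includes the bounds $c_n=\exp(-n^d)$, $0<d<1$, of Tanaka and Takemura (2006).

Finally, when $p\ge2$ the coefficient of $\log^+(1/\sigma_j)$ in C0 cannot be lowered. The penalty $-\kappa\sum_j\log^+(1/\sigma_j)$ satisfies C0 for $\kappa\ge1$. For $\kappa<1$, take $\pi_1=1/2$ and $\theta_1=X_1$, and let $\sigma_1\to0$ with the other parameters fixed. Then $pl_n(G)\to\infty$ for each $n$. Hence some sequence $G_n$ satisfies (4) while half of its mass has scale tending to zero.

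## 4. Asymptotic Normality of the PMLE.

Given consistency, the limiting distribution follows as in Chen, Tan and Zhang (2005, Theorem 5). Suppose that $G_0$ has exactly $p$ support points. Regard $G$ as a vector of $3p-1$ free parameters by eliminating $\pi_p$, and use primes for derivatives in these parameters. We need only the first-derivative part of their smoothness condition, understood uniformly.

**C4.** On a fixed neighborhood $\Gamma_0$ of $G_0$, $p_n$ is differentiable and $\sup_{G\in\Gamma_0}\|p_n'(G)\|=o(\sqrt n)$.

**Theorem 3.** *Suppose that $G_0$ has exactly $p$ support points, that C1-C4 hold, and that $\hat G_n$ is a measurable maximizer of $pl_n$, labeled so as to be nearest to $G_0$. Then the Fisher information $\mathcal I(G_0)$ is nonsingular, and $\sqrt n(\hat G_n-G_0)\to N(0,\mathcal I^{-1}(G_0))$ in distribution.*

**Proof.** On a small closed ball around $G_0$, each parameter derivative of $f(x;G)$ of order at most three is bounded in absolute value by $f(x;G)$ times a fixed polynomial in $|x|$. The derivatives of $\log f(x;G)$ of orders one to three are therefore polynomially bounded, and we may differentiate $\int f(x;G)\,dx=1$ twice under the integral sign. Thus the score at $G_0$ has mean zero and finite covariance $\mathcal I(G_0)=-E_0(\log f)''(X;G_0)$.

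Suppose that $v^\tau\mathcal I(G_0)v=0$, so that $v^\tau f'(x;G_0)=0$ for all $x$. Let $\alpha_j,\beta_j,\gamma_j$ be the entries of $v$ corresponding to $\pi_j,\theta_j,\sigma_j$, with $\alpha_p=-\sum_{j<p}\alpha_j$. With $z_j=(x-\theta_{j0})/\sigma_{j0}$, the identity reads
$$\sum_{j=1}^p\Big[\alpha_j+\frac{\pi_{j0}}{\sigma_{j0}}\{\beta_jz_j+\gamma_j(z_j^2-1)\}\Big]f(x;\theta_{j0},\sigma_{j0})=0.$$
Lemma 3 gives $v=0$, so $\mathcal I(G_0)$ is nonsingular.

By Theorem 2, almost surely $\hat G_n\to G_0$, and hence $pl_n'(\hat G_n)=0$ for all large $n$. This equation can be written as
$$H_n\sqrt n(\hat G_n-G_0)=n^{-1/2}\{l_n'(G_0)+p_n'(\hat G_n)\},\qquad H_n=-\frac1n\int_0^1l_n''\big(G_0+s(\hat G_n-G_0)\big)\,ds.$$
The bound on the third derivatives and the strong law give $H_n\to\mathcal I(G_0)$ almost surely. By C4 and the central limit theorem, the right side of the first equation converges in distribution to $N(0,\mathcal I(G_0))$. Slutsky's theorem completes the proof. □
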